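\documentclass{elsart}
\usepackage{amssymb,amsfonts}
\newcommand{\trace}{\mathop{\rm Tr}\nolimits}
\newcommand{\twomat}[4]{\left(\begin{array}{cc}#1&#2\\#3&#4\end{array}\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bea}{\begin{eqnarray}}
\newcommand{\eea}{\end{eqnarray}}
\newcommand{\beas}{\begin{eqnarray*}}
\newcommand{\eeas}{\end{eqnarray*}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}
\title{Determinantal Inequalities for Monotone Metrics and the Swelling of Procrustes Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Audenaert proved that the Procrustes geodesic $D_S(t)$ between two positive definite matrices
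never has a larger determinant than the Euclidean root geodesic. Both metrics are monotone in
the sense of Petz. We ask whether
\[
\det D_S(t)\le\det D(t),\qquad 0\le t\le 1,
\]
for the geodesic $D(t)$ of every monotone metric.
We prove this in all dimensions for every Wigner--Yanase--Dyson metric, and for every monotone
metric whose mean lies below the logarithmic mean in the Hiai--Kosaki order. For these metrics,
which include the Kubo--Mori metric and the largest monotone metric, the inequality extends to
weighted means of any number of matrices.
For $2\times2$ matrices the inequality between geodesics holds for all monotone metrics.
For $3\times3$ matrices it fails for some metrics lying between the two that Audenaert compared.
\end{abstract}
\end{frontmatter}

\section{Introduction}
In diffusion tensor imaging one measures a positive definite $3\times3$ matrix at each point of
a grid, and fills in the values in between by following geodesics, or by forming weighted means,
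for some metric on the cone $\cP_n$ of positive definite $n\times n$ matrices \cite{dryden,zhou}.
Many metrics inflate the determinant in the process. This artefact is known as swelling, and it
is one of the criteria by which a metric is chosen.

Audenaert \cite{aud} compared two metrics in this respect. The geodesic from $A$ to $B$ in the
Euclidean root metric is $D_H(t)=((1-t)A^{1/2}+tB^{1/2})^2$. In the Procrustes metric, also
called the Bures or Bures--Wasserstein metric \cite{BJL}, it is
\be
D_S(t)=((1-t)I+tT)\,A\,((1-t)I+tT),\qquad T=A^{-1}\#B.\label{eq:DS}
\ee
Here $\#$ is the geometric mean, so that $T$ is the positive definite solution of $TAT=B$.
He showed that $\det D_S(t)\le\det D_H(t)$ for $0\le t\le1$. His inequality has since been
complemented and generalised as an inequality between explicit matrix expressions; see
\cite{lin,ghabries} and the references there.

We look instead for its geometric context. The two metrics are members of one family, the
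monotone metrics classified by Petz \cite{petz}, in which the Euclidean root metric goes by the
name of Wigner and Yanase \cite{GI}. Another member, the Kubo--Mori metric, is also among the
metrics considered for the analysis of covariance matrices \cite{TP}. All monotone metrics
interpolate commuting matrices along the same path \cite{HP09}. They differ in the price they
put on rotating the eigenvectors, and the Procrustes metric is the smallest of them. It is
plausible that a geodesic swells in order to avoid an expensive rotation, and this leads to the
question of this paper:
\begin{quote}
\emph{Does the Procrustes metric swell least among all monotone metrics?}
\end{quote}

The \emph{distances} of monotone metrics have been compared by Jen\v{c}ov\'a \cite{jencova} and by
Hiai and Petz \cite{HP09}. For the \emph{determinants} along their geodesics we know of no
comparison theorem beyond Audenaert's pair. One obstacle is that these are the only two monotone
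metrics whose geodesics between general matrices are known in closed form (cf.\ \cite{jencova}).
We get around this by extracting differential inequalities from the geodesic equation.

The answer is yes for $2\times2$ matrices. It is also yes in every dimension when the competitor
comes from a large class that contains the classical monotone metrics. In general the answer is
no, starting in dimension three, the dimension of diffusion tensors. Thus Audenaert's inequality
holds far beyond its original setting, but it is not a consequence of the minimality of the
Procrustes metric.

\section{Main Results}
By a \emph{mean} we understand a symmetric Kubo--Ando mean \cite{KA}: a function
$M(x,y)=M(y,x)=yf(x/y)$ of $x,y>0$, where $f>0$ is operator monotone and $f(1)=1$.
For a function $K(x,y)$ and a matrix $D\in\cP_n$ with eigenvalues $\lambda_i$, let $K[D]$ be the
linear map that multiplies the $(i,j)$ entry of a matrix by $K(\lambda_i,\lambda_j)$, in an
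orthonormal eigenbasis of $D$. We write $\ip{X}{Y}=\trace X^*Y$.
The \emph{monotone metric} of the mean $M$ is the Riemannian metric on $\cP_n$ given by
\[
g_D(X,X)=\frac14\ip{X}{M[D]^{-1}X},\qquad X=X^*.
\]
We denote its distance by $d_M$. The Procrustes, Euclidean root and Kubo--Mori metrics belong to
\[
M_S=\frac{x+y}{2},\qquad M_H=\left(\frac{\sqrt x+\sqrt y}{2}\right)^2,\qquad
M_L=\frac{x-y}{\log x-\log y},
\]
respectively. Every mean satisfies $M\le M_S$, whence $d_M\ge d_S$.
The \emph{Wigner--Yanase--Dyson means} \cite{hasegawa} are
\[
M^{(\alpha)}(x,y)=\frac{\alpha(1-\alpha)(x-y)^2}{(x^\alpha-y^\alpha)(x^{1-\alpha}-y^{1-\alpha})},
\qquad -1\le\alpha\le2.
\]
They include $M_H$ ($\alpha=1/2$), $M_L$ (the limiting cases $\alpha=0,1$) and the harmonic mean
($\alpha=-1,2$), which gives the largest monotone metric.
Following Hiai and Kosaki \cite{HK}, we write $M\preceq M_L$ if the matrix with entries
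$M(x_i,x_j)/M_L(x_i,x_j)$ is positive semidefinite for all finite sets of positive numbers $x_i$.

We will see in Lemma \ref{lem:exist} that any $A,B\in\cP_n$ are joined by a unique geodesic
$D_M(t)$ with $D_M(0)=A$ and $D_M(1)=B$. By the same lemma, for $A_1,\ldots,A_m\in\cP_n$ and
positive weights $w_j$ with sum $1$, the function $G\mapsto\sum_jw_jd_M(G,A_j)^2$ attains its
minimum on $\cP_n$. Any minimiser $G_M$ is called a \emph{weighted mean}. For $M=M_S$ this is the
Procrustes mean, or Wasserstein barycentre, $G_S$ \cite{dryden,AC}.

\begin{theorem}\label{th:main}
Let $M$ be a Wigner--Yanase--Dyson mean, or any mean with $M\preceq M_L$.
Then for all $n$, all $A,B\in\cP_n$ and $0\le t\le1$,
\be
\det D_S(t)\le\det A\,\det\left((1-t)I+t\,e^{(\log B-\log A)/2}\right)^2\le\det D_M(t).
\label{eq:main}
\ee
Moreover, $\det G_S\le\det G_M$ for any number of matrices in $\cP_n$ and any weights.
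\end{theorem}
For $M=M_H$ the outer inequality in (\ref{eq:main}) is Audenaert's, and the intermediate bound
also follows from known log-majorisations \cite{AH}.

\begin{theorem}\label{th:two}
Let $M$ be any mean and $A,B\in\cP_2$. Then $\det D_S(t)\le\det D_M(t)$ for $0\le t\le1$.
\end{theorem}

In dimension three, in whichever direction one leaves the arithmetic mean, there is a pair of
matrices for which the swelling at first goes down.
\begin{theorem}\label{th:three}
Let $M\neq M_S$ be any mean, and put $M_\varepsilon=(1-\varepsilon)M_S+\varepsilon M$.
There exist real matrices $A,B\in\cP_3$ and $t\in(0,1)$ such that
\[
\det D_{M_\varepsilon}(t)<\det D_S(t)
\]
for all sufficiently small $\varepsilon>0$.
\end{theorem}
With $M=M_H$ these metrics lie between the Procrustes and the Euclidean root metric. The
inequality is then true at $\varepsilon=1$ and false for all small $\varepsilon>0$.
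We do not determine the exact set of means for which it holds when $n\ge3$.

Section \ref{sec:majo} collects the matrix inequalities that we use, and Section \ref{sec:geo}
derives the basic properties of the geodesics. The three theorems are proved in Section
\ref{sec:proof}.

\section{Majorisation and Trace Inequalities\label{sec:majo}}
Let $\lambda(X)$ be the vector of eigenvalues of a Hermitian matrix $X$, in non-increasing order.
For two such vectors, $x\prec y$ means that $x_1+\cdots+x_k\le y_1+\cdots+y_k$ for every $k$, with
equality for $k=n$. It implies $\sum_i\phi(x_i)\le\sum_i\phi(y_i)$ for every convex function
$\phi$. By Ky Fan's principle, the sum of the $k$ largest eigenvalues is a convex function of the
matrix. Both facts can be found in \cite{bhatia}. We also need the following results.

\begin{lemma}[Bapat and Sunder \cite{BS}]\label{lem:schur}
If $C$ is positive semidefinite with unit diagonal and $X$ is Hermitian, then the entrywise
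product satisfies $\lambda(C\circ X)\prec\lambda(X)$.
\end{lemma}

\begin{lemma}[Ando and Hiai \cite{AH}]\label{lem:AH}
For $A,B\in\cP_n$,
\[
\log\lambda(A\#B)\prec\lambda((\log A+\log B)/2).
\]
\end{lemma}

\begin{lemma}[Hiai and Petz \cite{HP93}]\label{lem:HP}
For $X,Y\in\cP_n$ and $p>0$,
\[
\trace X(\log X+\log Y)\le\frac1p\trace X\log(X^{p/2}Y^pX^{p/2}).
\]
\end{lemma}

Finally, Klein's inequality states that for Hermitian $H$ and $T\in\cP_n$,
\be
\trace e^H\ge\trace T+\trace T(H-\log T).\label{eq:klein}
\ee

The relation $M\preceq M_L$ says that $M/M_L$ is a positive definite function of
$u=\frac12\log(x/y)$. The functions $u/\sinh u$ and $\sinh(cu)/\sinh u$, $0<c<1$, are positive
definite \cite[Chapter 5]{bhatiapdm}. The first of them shows that $\sqrt{xy}\preceq M_L$.
For $0<a\le1$ we have
\[
\frac{M^{(-a)}}{M_L}=\frac{au}{\sinh au}\cdot\frac{(1+a)\sinh u}{\sinh(1+a)u},
\]
a product of positive definite functions. As $M^{(\alpha)}=M^{(1-\alpha)}$, it follows that
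\be
M^{(\alpha)}\preceq M_L\qquad\mbox{for }\alpha\in[-1,0]\cup[1,2].\label{eq:wyd}
\ee
The range $0<\alpha<1$ will require a different argument.

\section{Geodesics of Monotone Metrics\label{sec:geo}}
Fix a mean $M$, and for Hermitian $P$ put $h(D,P)=\ip{P}{M[D]P}$.
The map $M[D]$ is the Kubo--Ando mean of left and right multiplication by $D$. Since operator
means are jointly concave \cite{KA}, the smooth function $h$ is concave in $D$. It is also
homogeneous of degree one in $D$. Its gradient $N=\nabla_Dh(D,P)$ therefore satisfies
\be
\trace DN=h(D,P),\qquad \trace CN\ge h(C,P)\quad\mbox{for all }C\in\cP_n.\label{eq:super}
\ee
If $C$ commutes with $P$, then $h(C,P)=\trace CP^2$. Taking $C=I$, and recalling that $M\le M_S$,
we get
\be
\trace N\ge\trace P^2,\qquad h(D,P)\le\trace DP^2.\label{eq:compare}
\ee
For $M=M_S$ both are equalities, because then $h=\trace DP^2$ and $N=P^2$.

The metric is the Legendre transform of $h$:
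\be
g_D(X,X)=\max_{P=P^*}\,\{\ip{P}{X}-h(D,P)\}.\label{eq:legendre}
\ee
Hence the geodesics are given by Hamilton's equations
\be
D'=2M[D]P,\qquad P'=-N,\label{eq:ham}
\ee
and $h(D,P)=g_D(D',D')$ is constant along them. We call $P$ the \emph{momentum}.
For the Procrustes geodesic (\ref{eq:DS}) it is
\be
P(t)=(T-I)((1-t)I+tT)^{-1}.\label{eq:PS}
\ee
Since $M[D]D^{-1}=I$ and $M[D]I=D$, equations (\ref{eq:super}) and (\ref{eq:ham}) give
\bea
&&(\log\det D)'=2\trace P,\qquad(\log\det D)''=-2\trace N\le0,\label{eq:logdet}\\
&&(\trace D)'=2\trace DP,\qquad(\trace D)''=2h(D,P)\ge0.\label{eq:tr}
\eea

Monotone metrics are not complete \cite{HP09}, so the existence of geodesics and means needs an
argument. (Hiai and Petz conjectured existence and uniqueness of shortest curves for a larger
class of metrics. In that generality the conjecture is false \cite{remarks}.)

\begin{lemma}\label{lem:exist}
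Any $A,B\in\cP_n$ are joined by exactly one geodesic $D:[0,1]\to\cP_n$. It is a shortest curve
and depends smoothly on $A$ and $B$.
Weighted means exist. If $G$ is a weighted mean, and $P_j$ is the momentum of the geodesic from
$G$ to $A_j$, then $\sum_jw_jP_j(0)=0$.
\end{lemma}
\textit{Proof.}
By (\ref{eq:legendre}), $g_D(X,X)$ is jointly convex in $D$ and $X$. The energy
$\int_0^1g_D(D',D')\,dt$ is thus a convex functional of the curve, and its critical points with
given endpoints are minimisers. So every geodesic is a shortest curve.

A geodesic on $[0,1]$ can be prolonged a little, and the prolongation is again shortest. Hence
its endpoints are not conjugate. Nor can a second geodesic join them, as that would produce a
shortest curve with a corner. The exponential map at $A$ is therefore a diffeomorphism from its
domain onto an open subset of $\cP_n$.

This subset is also closed in $\cP_n$. Indeed, let its elements $B_k$ tend to $B\in\cP_n$. The
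geodesics from $A$ to $B_k$ have bounded speeds $d_M(A,B_k)$. By (\ref{eq:logdet}) and
(\ref{eq:tr}) they stay in a fixed compact set $\{D:\det D\ge c,\ \trace D\le1/c\}$, $c>0$. A
subsequence thus converges to a geodesic from $A$ to $B$. As $\cP_n$ is connected, every $B$ is
reached. Smooth dependence follows from the inverse function theorem.

By the first variation formula, the derivative of $d_M(\cdot,B)^2$ at $A$ in the direction $X$ is
\be
-2g_A(D'(0),X)=-\ip{P(0)}{X}.\label{eq:firstvar}
\ee
So the gradient of $F(G)=\sum_jw_jd_M(G,A_j)^2$ is $-\sum_jw_jP_j(0)$, which gives the last claim.
By (\ref{eq:logdet}), $2\trace P_j(0)\ge\log\det A_j-\log\det G$. Hence $F$ decreases in the
direction $I$ as long as $\det G<\prod_j(\det A_j)^{w_j}$, and such $G$ may be disregarded when
minimising $F$. Also,
$d_M(G,A_j)\ge d_S(G,A_j)\ge\sqrt{\trace G}-\sqrt{\trace A_j}$.
The minimisation can thus be restricted to a compact subset of $\cP_n$.
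\qed

\section{Proofs of the Theorems\label{sec:proof}}
\subsection{Arbitrary dimension}
The Procrustes momentum solves the Riccati equation $P'=-P^2$, familiar from optimal transport.
For other metrics we look for a matrix whose eigenvalues satisfy the corresponding inequality.

\begin{definition}
A smooth curve $V(t)$, $0\le t\le1$, of Hermitian matrices is a \emph{Riccati subsolution} if
$\ip{\xi}{V'(t)\xi}\le-v^2$ whenever $\xi$ is a unit vector and $V(t)\xi=v\xi$.
\end{definition}

\begin{lemma}\label{lem:riccati}
Let $v_1(t)\ge\cdots\ge v_n(t)$ be the eigenvalues of a Riccati subsolution. Then each function
$u_i(t)=\exp\int_0^tv_i(s)\,ds$ is concave.
\end{lemma}
\textit{Proof.}
The function $v_i$ is Lipschitz. Let $t$ be a point where it is differentiable. Choose
$t_k\to t$, $t_k\ne t$, and unit eigenvectors $\xi_k$ of $V(t_k)$ for $v_i(t_k)$ that converge to
a vector $\xi$. Then $V(t)\xi=v_i(t)\xi$, and
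\[
\ip{\xi}{(V(t_k)-V(t))\xi_k}=(v_i(t_k)-v_i(t))\ip{\xi}{\xi_k}.
\]
Dividing by $t_k-t$ and taking the limit gives $v_i'(t)=\ip{\xi}{V'(t)\xi}\le-v_i(t)^2$.
So the Lipschitz function $u_i'=v_iu_i$ has derivative $(v_i'+v_i^2)u_i\le0$ almost everywhere.
\qed

The next lemma is the only place where the hypothesis of Theorem \ref{th:main} is used.

\begin{lemma}\label{lem:key}
Let $M$ be as in Theorem \ref{th:main}, let $D(t)$ be a geodesic, and put $W=\frac12(\log D)'$.
There is a Riccati subsolution $V$ with $\lambda(W(t))\prec\lambda(V(t))$ for all $t$.
\end{lemma}
\textit{Proof.}
Suppose first that $M\preceq M_L$. We take $V=P$. If $P\xi=v\xi$ with $\|\xi\|=1$, then
$C=\xi\xi^*+\eta I$ commutes with $P$, and (\ref{eq:super}) gives $\trace CN\ge\trace CP^2$ for
$\eta>0$. Letting $\eta\to0$ we obtain $\ip{\xi}{P'\xi}=-\ip{\xi}{N\xi}\le-v^2$.
The derivative of the matrix logarithm at $D$ is $M_L[D]^{-1}$, so $W=(M/M_L)[D]P$ by
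(\ref{eq:ham}). Lemma \ref{lem:schur} now yields $\lambda(W)\prec\lambda(P)$.

By (\ref{eq:wyd}) it remains to treat $M^{(\alpha)}$ with $0<\alpha<1$. Here we show that $W$
itself is a Riccati subsolution. Put $\beta=1-\alpha$ and
\[
X=\log D,\qquad Y=e^{\alpha X},\qquad Z=e^{\beta X}.
\]
The derivative of a matrix function is entrywise multiplication by its divided differences, and
so $g_D(D',D')=\trace(Y'Z')/(4\alpha\beta)$.
Let $\cA$ and $\cB$ be the derivatives of $Y$ and $Z$ with respect to $X$. Both multiply
entrywise by positive numbers in an eigenbasis of $X$. They are thus self-adjoint and invertible,
and they commute. Varying $X$ in $\int\trace Y'Z'\,dt$ gives the geodesic equation in the form
$\cA Z''+\cB Y''=0$, that is,
\[
\cA^{-1}Y''+\cB^{-1}Z''=0.
\]
Differentiating $X=\alpha^{-1}\log Y$ twice gives
$X''=\cA^{-1}Y''+\alpha^{-1}d^2\log_Y(Y',Y')$, and there is a similar formula with $Z$.
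Their sum is
\be
4W'=2X''=\frac1\alpha\,d^2\log_Y(Y',Y')+\frac1\beta\,d^2\log_Z(Z',Z').\label{eq:dual}
\ee
(This expresses the known fact that the Levi-Civita connection of this metric is the average of
two flat connections; see \cite{TP}.)

For a unit vector $\xi$, let $\psi(C)=\ip{\xi}{(\log C)\xi}$. The logarithm is operator concave,
so $e^\psi$ has convex superlevel sets in $\cP_n$. Being positive and homogeneous of degree one,
$e^\psi$ is concave. This means that $d^2\psi\le-(d\psi)^2$. With $w=\ip{\xi}{W\xi}$ we have
$d\psi_Y(Y')=2\alpha w$ and $d\psi_Z(Z')=2\beta w$. Hence (\ref{eq:dual}) gives
\[
4\ip{\xi}{W'\xi}\le-4\alpha w^2-4\beta w^2=-4w^2.
\]
Applied to eigenvectors of $W$, this is the required inequality.
\qed

\textit{Proof of Theorem \ref{th:main}.}
Let $D=D_M$, and take $V$, $v_i$ and $u_i$ from Lemmas \ref{lem:key} and \ref{lem:riccati}. Put
\[
H=\frac12(\log B-\log A)=\int_0^1W(t)\,dt.
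\]
By Ky Fan's principle and Lemma \ref{lem:key},
\be
\lambda(H)\prec\int_0^1\lambda(W(t))\,dt\prec(\log u_1(1),\ldots,\log u_n(1)).\label{eq:H}
\ee
Moreover $\trace V=\trace W=\frac12(\log\det D)'=\trace P$. The $u_i$ are concave with $u_i(0)=1$,
and therefore
\[
\frac{\det D(t)}{\det A}=\prod_iu_i(t)^2\ge\prod_i(1-t+tu_i(1))^2\ge\det((1-t)I+te^H)^2.
\]
The last step applies the convex function $x\mapsto\log(1-t+te^x)$ to (\ref{eq:H}), a device taken
from \cite{aud}. Lemma \ref{lem:AH} gives $\log\lambda(T)\prec\lambda(H)$ for $T=A^{-1}\#B$. The
same convex function then shows that the right-hand side is at least
$\det((1-t)I+tT)^2=\det D_S(t)/\det A$. This proves (\ref{eq:main}).

For weighted means we use the tangent of $u_i$ at $0$ instead of its chord. Together with
(\ref{eq:H}) it gives
\[
\trace e^H\le\sum_iu_i(1)\le\sum_i(1+v_i(0))=n+\trace P(0).
\]
Apply this to the geodesics from $G_M$ to $A_j$, with $H_j=\frac12(\log A_j-\log G_M)$. By Lemma
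\ref{lem:exist},
\be
\sum_jw_j\trace e^{H_j}\le n.\label{eq:upper}
\ee
Next, let $T_j=G_S^{-1}\#A_j$, so that $A_j=T_jG_ST_j$. Lemma \ref{lem:exist} and (\ref{eq:PS})
give the well-known equation $\sum_jw_jT_j=I$ \cite{AC,BJL}. Lemma \ref{lem:HP} with $X=T_j$,
$Y=G_S^{1/2}$ and $p=2$ reads
\[
\trace T_j\log T_j+\frac12\trace T_j\log G_S\le\frac12\trace T_j\log A_j.
\]
Combining this with (\ref{eq:klein}) we find
\[
\trace e^{H_j}\ge\trace T_j+\frac12\trace T_j(\log G_S-\log G_M).
\]
The weighted sum of the right-hand sides is $n+\frac12(\log\det G_S-\log\det G_M)$. By
(\ref{eq:upper}), $\det G_S\le\det G_M$.
\qed

\subsection{Dimension two}
\textit{Proof of Theorem \ref{th:two}.}
Let $D=D_M$, $\tau=\trace D$ and $y=\sqrt{\det D}$, and consider the differential operator
\[
\cL\phi=\tau\phi''-\tau'\phi'+\tau''\phi.
\]
We show that $\cL y\le0\le\cL y_S$, where $y_S=\sqrt{\det D_S}$.

By (\ref{eq:logdet}), (\ref{eq:tr}) and (\ref{eq:compare}),
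\beas
\cL y/y&=&\tau\left((\trace P)^2-\trace N\right)-2\trace P\,\trace DP+2h(D,P)\\
&\le&2\trace D\left((\det P)I-(\trace P)P+P^2\right)=0.
\eeas
Here we used $(\trace P)^2-\trace P^2=2\det P$ and the Cayley--Hamilton theorem for $2\times2$
matrices. When $M=M_S$ equality holds.

By (\ref{eq:tr}), $\tau''=2d_M(A,B)^2$, and by (\ref{eq:DS}), $y_S=y(0)\det((1-t)I+tT)$. Thus both
are quadratic polynomials:
\beas
\tau(t)&=&(1-t)^2\tau(0)+2t(1-t)a_M+t^2\tau(1),\\
y_S(t)&=&(1-t)^2y(0)+2t(1-t)b+t^2y(1),
\eeas
where $2a_M=\trace A+\trace B-d_M(A,B)^2$ and $2b=y(0)\trace T>0$. The derivative of $\cL y_S$ is
$\tau y_S'''+\tau'''y_S=0$. Evaluating at $t=0$ gives
\[
\cL y_S=2\tau(0)y(1)+2\tau(1)y(0)-4a_Mb.
\]
For $M=M_S$ this vanishes, as we have just seen. Only $a_M$ depends on $M$, so in general
\[
\cL y_S=2b\left(d_M(A,B)^2-d_S(A,B)^2\right)\ge0.
\]

The ratio $r=y_S/y$ now satisfies
\[
\left(\frac{y^2r'}{\tau}\right)'=\frac{y\,\cL y_S-y_S\,\cL y}{\tau^2}\ge0.
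\]
Hence $r'$ cannot pass from a positive value to a negative one. As $r(0)=r(1)=1$, we conclude
that $r\le1$ on $[0,1]$.
\qed

\subsection{Dimension three}
Fix a mean $M\ne M_S$. By \cite{KA} there is a probability measure $\mu$ on $[0,1]$, invariant
under $s\mapsto1-s$, such that $M(x,y)=\int xy\,(sx+(1-s)y)^{-1}d\mu(s)$. Subtracting this from
$M_S(x,y)=\int((1-s)x+sy)\,d\mu(s)$ gives
\be
M_S-M=(x-y)^2k(x,y),\qquad k(x,y)=\int\frac{s(1-s)}{sx+(1-s)y}\,d\mu(s).\label{eq:k}
\ee
The function $k$ is symmetric, homogeneous of degree $-1$, and satisfies $0<k(x,y)\le1/(x+y)$.

Along the Procrustes geodesic from $A$ to $B$, formulas (\ref{eq:DS}) and (\ref{eq:PS}) show that
$PD_S-D_SP$ equals the constant matrix $J=TA-AT$. We define
\[
E(A,B)=\int_0^1\ip{P}{(M_S-M)[D_S]P}\,dt=\int_0^1\ip{J}{k[D_S(t)]J}\,dt.
\]
This is the derivative at $\varepsilon=0$ of the energy of the fixed curve $D_S$ in the metric of
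$M_\varepsilon$. It measures how far $A$ and $B$ are from commuting, and one might expect it to
decrease when a positive multiple of $I$ is added to $A$. We will see that it need not, by
letting one eigenvalue of $A$ become small and one eigenvalue of $B$ become large.

\begin{lemma}\label{lem:asym}
Let $A_0,T_0\in\cP_2$ be real, $B_0=T_0A_0T_0$, $b\in\R^2$, $\sigma>0$ and $\kappa\ge0$. Put
\[
A=\twomat{A_0+\kappa\delta^2I}{0}{0}{\sigma^2\delta^2},\qquad
B=\twomat{B_0}{b}{b^*}{\delta^{-2}}.
\]
These matrices are positive definite for small $\delta>0$, and as $\delta\to0$,
\[
E(A,B)=E(A_0,B_0)+c\,\delta\,\|A_0^{3/4}(T_0A_0+\sigma I)^{-1}b\|^2+o(\delta),
\]
where $c=2\int_0^\infty k(1,r^2)\,dr\in(0,\pi]$.
\end{lemma}
\textit{Proof.}
We first locate $T=A^{-1}\#B$. Write $A_1=A_0+\kappa\delta^2I$ and try
\[
T=\twomat{X}{v}{v^*}{\theta\delta^{-2}},
\]
with $X$ real symmetric, $v\in\R^2$ and $\theta\in\R$. The equation $TAT=B$ becomes
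\[
XA_1X+\sigma^2\delta^2vv^*=B_0,\quad\sigma^2\theta^2+\delta^2v^*A_1v=1,\quad
(XA_1+\sigma^2\theta I)v=b.
\]
At $\delta=0$ it is solved by $X=T_0$, $\theta=1/\sigma$ and $v=v_0:=(T_0A_0+\sigma I)^{-1}b$.
The Jacobian with respect to $(X,\theta,v)$ is block triangular there, and it is invertible
because $T_0A_0$ has positive eigenvalues. By the implicit function theorem there is a solution
within $O(\delta^2)$ of these values. The resulting $T$ is positive definite for small $\delta$.
Hence so is $B$, and $T=A^{-1}\#B$.

Split $J=TA-AT$ into its block diagonal part $J_d$ and its off-diagonal part $J_o$. Then
$J_d=(T_0A_0-A_0T_0+O(\delta^2))\oplus0$, and the upper right block of $J_o$ is
$j=-A_0v_0+O(\delta^2)$.
Let $D_0(t)$ be the Procrustes geodesic from $A_0$ to $B_0$. From
$D_S(t)=(1-t)^2A+t(1-t)(TA+AT)+t^2B$ we read off, uniformly in $t\in[0,1]$,
\[
D_S(t)=\twomat{D_1(t)}{O(t)}{O(t)}{z(t)},\qquad D_1(t)=D_0(t)+O(\delta^2),
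\]
where
\[
z(t)=(1-t)^2\sigma^2\delta^2+2t(1-t)\sigma^2\theta+t^2\delta^{-2}\ge t^2\delta^{-2}.
\]
Put $\tilde D=D_1\oplus z$. The lower bound on $z$ gives
\be
-C\delta\tilde D\le D_S-\tilde D\le C\delta\tilde D.\label{eq:pinch}
\ee
Here and below, $C$ denotes constants that do not depend on $t$, $\delta$ or $s$.

For $0<s<1$ let $K$ be the positive operator $Y\mapsto sD_SY+(1-s)YD_S$, and define $\tilde K$ in
the same way from $\tilde D$. By (\ref{eq:pinch}), $K=\tilde K^{1/2}(1+\Gamma)\tilde K^{1/2}$ with
$\|\Gamma\|\le C\delta$. The block diagonal matrices and the off-diagonal ones form two orthogonal
subspaces, which $\tilde K$ preserves and $\Gamma$ maps into each other. Since
$(1+\Gamma)^{-1}=1-\Gamma+O(\delta^2)$, it follows that
\[
\left|\ip{J}{K^{-1}J}-p_d-p_o\right|\le C\delta\sqrt{p_dp_o}+C\delta^2(p_d+p_o),
\]
where $p_d=\ip{J_d}{\tilde K^{-1}J_d}$ and $p_o=\ip{J_o}{\tilde K^{-1}J_o}$. We integrate against
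$s(1-s)\,d\mu(s)$. By (\ref{eq:k}) and the Cauchy--Schwarz inequality,
\be
\left|\ip{J}{k[D_S]J}-q_d-q_o\right|\le C\delta\sqrt{q_dq_o}+C\delta^2(q_d+q_o),\label{eq:split}
\ee
where $q_d(t)=\ip{J_d}{k[\tilde D]J_d}$ and $q_o(t)=\ip{J_o}{k[\tilde D]J_o}$.

The term $q_d$ involves only the upper left blocks. It is bounded, and
\[
\int_0^1q_d\,dt=E(A_0,B_0)+O(\delta^2).
\]
The other term is
\[
q_o(t)=2\ip{j}{k(D_1(t),z(t))j}\le\frac{C}{1+t^2\delta^{-2}},
\]
where $k(D_1,z)$ is the function $k(\cdot,z)$ of the matrix $D_1$. The integral of the right-hand
side of (\ref{eq:split}) over $[0,1]$ is therefore $O(\delta^2\log(1/\delta))$.

Finally, substitute $t=\delta r$. For fixed $r>0$ we have $D_1(\delta r)\to A_0$ and
$z(\delta r)\to r^2$. By dominated convergence and the homogeneity of $k$,
\[
\frac1\delta\int_0^1q_o\,dt\longrightarrow2\int_0^\infty\ip{A_0v_0}{k(A_0,r^2)A_0v_0}\,dr
=c\,\ip{v_0}{A_0^{3/2}v_0}.
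\]
This is the stated coefficient of $\delta$.
\qed

The counterexample comes from the fact that the product of two positive definite $2\times2$
matrices need not have a positive semidefinite real part.

\begin{lemma}\label{lem:up}
There are real $A,B\in\cP_3$ with $\frac{d}{d\eta}E(A+\eta I,B)>0$ at $\eta=0$.
\end{lemma}
\textit{Proof.}
In Lemma \ref{lem:asym} take
\[
A_0=\twomat{1}{0}{0}{49},\qquad T_0=\twomat{2}{-1}{-1}{1},\qquad b=B_0x,\qquad
x=\left(\begin{array}{c}2\\1\end{array}\right).
\]
The vector $v(\sigma)=(T_0A_0+\sigma I)^{-1}b$ satisfies $v(0)=T_0x$ and $v'(0)=-A_0^{-1}x$.
Hence $\rho(\sigma)=\|A_0^{3/4}v(\sigma)\|^2$ has
\[
\rho'(0)=-2\ip{T_0x}{A_0^{1/2}x}=-2(3\cdot2-1\cdot7)=2.
\]
We can thus fix $0<\sigma_1<\sigma_2$ with $\rho(\sigma_1)<\rho(\sigma_2)$.
Let $A$ and $B$ be the matrices of Lemma \ref{lem:asym} for $(\sigma,\kappa)=(\sigma_1,0)$. Those
for $(\sigma,\kappa)=(\sigma_2,\sigma_2^2-\sigma_1^2)$ are $A+\eta_1I$ and $B$, where
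$\eta_1=(\sigma_2^2-\sigma_1^2)\delta^2$. So
\[
E(A+\eta_1I,B)-E(A,B)=c\,\delta\,(\rho(\sigma_2)-\rho(\sigma_1))+o(\delta),
\]
which is positive for small $\delta$. Fix such a $\delta$. By the mean value theorem the
derivative is positive at some $\eta_0\in(0,\eta_1)$, and we replace $A$ by $A+\eta_0I$.
\qed

\textit{Proof of Theorem \ref{th:three}.}
Take $A$ and $B$ from Lemma \ref{lem:up}. The function $M_\varepsilon$ defines a Riemannian metric
for all $\varepsilon$ near $0$, of either sign. The endpoints of the Procrustes geodesic are not
conjugate. So for $(\varepsilon,\eta)$ near $(0,0)$ the implicit function theorem provides a
smooth family of geodesics $D_{\varepsilon,\eta}(t)$ of these metrics, running from $A+\eta I$ to
$B$. For $\varepsilon\ge0$ the function $M_\varepsilon$ is a mean, and they are the geodesics of
Lemma \ref{lem:exist}.

Let $\mathcal{E}(\varepsilon,\eta)$ be the energy of $D_{\varepsilon,\eta}$, and put
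$\Phi(\varepsilon,t)=\log\det D_{\varepsilon,0}(t)$. A geodesic is a critical point of the energy,
so only the change of the metric contributes to the derivative in $\varepsilon$:
\[
\partial_\varepsilon\mathcal{E}(0,\eta)=E(A+\eta I,B).
\]
For $\varepsilon\ge0$, formulas (\ref{eq:firstvar}) and (\ref{eq:logdet}) give
\[
\partial_\eta\mathcal{E}(\varepsilon,0)=-\trace P(0)=-\frac12\,\partial_t\Phi(\varepsilon,0).
\]
Equating the mixed derivatives and using Lemma \ref{lem:up}, we get
$\partial_t\partial_\varepsilon\Phi(0,0)<0$. Since $\Phi(\varepsilon,0)=\log\det A$ does not depend
on $\varepsilon$, there is a small $t>0$ with $\partial_\varepsilon\Phi(0,t)<0$. For this $t$ and
all sufficiently small $\varepsilon>0$ we have $\Phi(\varepsilon,t)<\Phi(0,t)=\log\det D_S(t)$.
\qed

\end{document}
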